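# Deep Boosting at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble may draw its base classifiers from many families, some far more expensive to search than others. The theory of deep boosting gives the statistical price of doing so. We determine the computational price. Given $p$ black-box weak learners, some unknown mixture of which has edge $\gamma$, we show that
$$\Theta\Big(\frac{L}{\gamma^2}+p\,\min\Big\{\Big(\frac{L}{\gamma^2}\Big)^{1/3},\frac1\gamma\Big\}\Big),\qquad L\asymp\log\frac1\epsilon,$$
calls are necessary and sufficient to reach error $\epsilon$. Scanning all the families at each round, or subsampling them at random, requires $\Omega(pL/\gamma^2)$ calls. When the learners have different costs, the first term is governed by the mixture-weighted average of the square roots of the costs. Our algorithm, *ThriftBoost*, also minimizes regularized gradient boosting objectives at optimal cost. When the learners are charged per example, it makes the dependence on $p$ purely additive. The lower bounds hold even for exact weak learners and arbitrary aggregation rules.

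## 1. Introduction

For a single weak learner, the cost of boosting is known. If the learner has edge $\gamma$ on every distribution, AdaBoost reaches error $\epsilon$ after $O(\log(1/\epsilon)/\gamma^2)$ calls (Freund & Schapire, 1997), and Freund (1995) proved that this is optimal. Fewer calls suffice only under structural assumptions on the base class or the target class (Alon et al., 2021; Prairie & Tan, 2026).

In practice there are usually many weak learners, indexed by tree depth, feature subset or kernel. Cortes, Mohri and Syed (2014) showed that one need not choose among them. Consider a convex ensemble $\sum_t\alpha_th_t$ with margin $\rho$, where $h_t$ belongs to the family $H_{k_t}$ among $H_1,\dots,H_p$. Its generalization error is controlled by the weighted Rademacher complexity
$$\frac1\rho\sum_t\alpha_t\,\mathfrak R_m(H_{k_t}), \tag{1}$$
and the number of families enters only through $\log p$. Statistically, then, one can afford very many families, and very rich ones if they receive little weight.

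Their algorithm, DeepBoost, has no corresponding computational advantage. It searches every family at every round, including the expensive families that receive little weight and the many that receive none. The authors sketch a variant, DeepBoost$_\gamma$, that turns to a richer family only when the simpler ones fail, and leave its analysis open. How often must each family be searched? How much does it cost not to know which families the ensemble needs?

There is a long line of work on avoiding the full scan. Families can be subsampled at random (Escudero et al., 2000; Chen & Guestrin, 2016; Lu & Mazumder, 2020) or chosen adaptively, for instance by a bandit algorithm (Busa-Fekete & Kégl, 2010; Dubout & Fleuret, 2014). For black-box learners, however, we know of no worst-case guarantee better than the $p\log(1/\epsilon)/\gamma^2$ calls of the full scan. The difficulty is that boosting moves the distribution away from whatever has just worked, so the useful learner keeps changing.

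We show that the optimal cost is the sum of two terms.

- The *cost of use* is the square of (1), with each Rademacher complexity replaced by the square root of the cost of a call, multiplied by $\log(1/\epsilon)$.
- The *cost of search* grows only like the cube root of the cost of use. With equal costs, a boosting run of $T$ rounds needs the equivalent of $T^{1/3}$ full scans, and in general no fewer.

Section 2 states the guarantees. Section 3 describes the algorithm and its relation to earlier methods, including work in convex optimization where the same exponent appears. Section 4 gives the lower bounds. All proofs are in the appendices.

## 2. Cost guarantees for ensembles with multiple weak learners

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be a sample with labels in $\{-1,+1\}$, and let $H_1,\dots,H_p$ be families of functions with values in $[-1,1]$. An *ensemble* is a finite sum $f=\sum_t\alpha_th_t$ with $\alpha_t\ge0$ and $h_t\in H_{k_t}$. It is *convex* if $\sum_t\alpha_t=1$.

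The weak learner $W_k$ takes a distribution $D$ on $S$ and returns some $h\in H_k$, at cost $c_k>0$. We write $\mathrm{edge}_k(D)$ for the positive part of $\sum_iD(i)y_ih(x_i)$. The *cost* of a run is the total cost of its calls. Our only assumption on the learners is that, for some unknown $a_1,\dots,a_p\ge0$,
$$\sum_ka_k\,\mathrm{edge}_k(D)\ge1\ \text{ for all }D,\qquad \sum_ka_k\sqrt{c_k}\le\Lambda. \tag{2}$$
With unit costs and $\Lambda=1/\gamma$, this says that some mixture of the learners has edge $\gamma$. No single learner needs to be a weak learner, and $\mathrm{edge}_k$ may be a discontinuous function of $D$.

Condition (2) holds in the setting of deep boosting. Suppose that a convex ensemble $\sum_t\alpha_th_t$ has margin $\rho$ on $S$, and that each $W_k$ attains a fraction $\kappa$ of the best edge in $H_k$. Averaging the margins under $D$ gives (2) with
$$a_k=\frac1{\kappa\rho}\sum_{t:\,k_t=k}\alpha_t,\qquad \Lambda=\frac1{\kappa\rho}\sum_t\alpha_t\sqrt{c_{k_t}}. \tag{3}$$

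**Theorem 1.** *Assume (2). Let $0<\epsilon\le1/2$ and $L=1+2\log(1/\epsilon)$. Given $\Lambda$, $\epsilon$ and the costs, ThriftBoost returns an ensemble whose empirical exponential loss, and hence training error, is at most $\epsilon$. Its expected cost is at most*
$$U(\Lambda)=12\,\Lambda^2L+36\sum_{k:\,c_k\le4\Lambda^2}\min\Big\{(\Lambda^2L)^{1/3}c_k^{2/3},\ \Lambda\sqrt{c_k}\Big\}.$$
*If $\Lambda$ is unknown, the same loss is reached with probability at least $1-\delta$ at cost $O(U(2\Lambda)\log(2/\delta))$.*

With unit costs, this is the bound displayed in the abstract. It contains no factor of $\log p$, $\log m$ or $\log(1/\gamma)$.

At the other extreme, consider a hierarchy with $c_{k+1}\ge2c_k$, such as trees of increasing depth. The sum in $U(\Lambda)$ is then $O(\Lambda^2)$, and the cost is
$$O\Big(\Big(\frac1{\kappa\rho}\sum_t\alpha_t\sqrt{c_{k_t}}\Big)^2\log\frac1\epsilon\Big),$$
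however long the hierarchy is. For example, a family of cost $1/\rho^2$ that carries weight $O(\rho)$ can be added to unit-cost stumps at the price of a constant factor.

These savings are compatible with the statistical guarantee of deep boosting.

**Corollary 1.** *Assume (2), let $m\ge3$, and suppose that the same weights satisfy $\sum_ka_k\mathfrak R_m(H_k)\le\Gamma$ for a given $\Gamma>0$. With $L=1+4\log m$ and expected cost at most $U(2\Lambda)$, ThriftBoost finds a convex ensemble and a number $\rho'>0$ such that all training margins exceed $\rho'$ and*
$$\frac1{\rho'}\sum_t\alpha_t\mathfrak R_m(H_{k_t})\le20\,\Gamma .$$

By (3), the complexity term (1) of the output is thus within a factor $20/\kappa$ of that of the reference ensemble.

We next remove the separability assumption. Identify functions with their vectors of values on $S$, and consider
$$F(f)=\ell(f)+\sum_t\lambda_{k_t}\alpha_t, \tag{4}$$
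where $\lambda_k\ge0$, and $\ell:\mathbb R^m\to\mathbb R$ is convex and differentiable with
$$\ell(f+u)\le\ell(f)+\langle\nabla\ell(f),u\rangle+\tfrac12\|u\|_\infty^2. \tag{5}$$
This covers the DeepBoost objective with the logistic loss, as well as least-squares gradient boosting. As in the definition of DeepBoost, we now take the learners to be *exact*: given $g\in\mathbb R^m$, $W_k$ returns a maximizer of $\langle g,h\rangle$ over $H_k$.

**Theorem 2.** *Suppose that some ensemble $f^*=\sum_t\alpha_t^*h_t^*$ satisfies $F(f^*)\le\inf F+\epsilon$ and $\sum_t\alpha_t^*\sqrt{c_{k_t}}\le\Lambda$. Let $B=\Lambda^2/\epsilon$. Given $\Lambda$, $\epsilon$, $\delta$ and any upper bound on $F(0)-\inf F$, ThriftBoost with restarts returns $f$ such that $F(f)\le\inf F+2\epsilon$ with probability at least $1-\delta$. Its cost is*
$$O\Big(\Big(B+B^{1/3}\sum_{k:\,c_k\le24B}c_k^{2/3}\Big)\log\frac2\delta\Big).$$

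With unit costs, this is $O(B+pB^{1/3})$ calls. The usual guarantee for greedy coordinate descent is $O(pB)$.

Finally, the cost of a call often depends on how many examples the learner is given. One learner run on subsamples of different sizes then behaves like several learners with different costs. Large edges can be detected on small subsamples, and the cost of search drops to that of a constant number of scans.

**Theorem 3.** *Let each $H_k$ be a family of $\pm1$-valued functions of VC-dimension at most $d$, where $d\ge1$. Suppose that some convex ensemble has margin at least $\gamma$ on $S$. Charge $s$ for minimizing the error over one family on $s$ examples, and $m$ for evaluating a hypothesis on $S$. Then, given $\gamma$ and $d$, training error $\epsilon\le1/2$ can be reached at expected cost*
$$O\Big(\Big(m+\frac d{\gamma^2}\Big)\Big(p+\frac{\log(1/\epsilon)}{\gamma^2}\Big)\Big).$$

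Margin bounds are informative when $m\gtrsim d/\gamma^2$. In that range, boosting over $p$ families costs, up to a constant, no more than boosting a single family and showing the data once to each of the others.

## 3. Algorithm

We first isolate the problem of choosing which learner to call. The boosting algorithm is a direct application of its solution.

### 3.1. Scheduling problem

Fix a finite index set $K$, positive numbers $c_k,\gamma_k,n_k$ for $k\in K$, and $L>0$. Consider the following game. Before each round, an adversary who knows the past either ends the game or chooses, possibly at random, a vector $e\in\mathbb R_+^K$. The player then draws an index $k$ using fresh randomness, pays $c_k$, and observes only $e_k$. The adversary obeys three rules.

- **(a)** Each $e_k$ is either $0$ or at least $\gamma_k/2$.
- **(b)** $\sum_kw_ke_k/\gamma_k\ge1/2$, where $w\ge0$ is a hidden vector with $\sum_kw_k\le1$, fixed before the game.
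- **(c)** Over the whole game, the squares of the observed entries sum to at most $L$.

Rule (b) is the weak learning condition. Rule (c) expresses that boosting terminates once the squared edges it has used add up to $L$.

The cube root has a simple informal explanation. Take unit costs and $\gamma_k=\gamma$, and call an entry *large* if it exceeds $n\gamma$. By (c), a scan of all the learners can find and use a large entry at most $L/(n\gamma)^2$ times. If there is no large entry, then by (b) the nonzero entries carry $w$-mass at least $1/(2n)$, so the scan discloses that much of the hidden vector. This should be needed only about $n$ times. The two counts balance at $n=(L/\gamma^2)^{1/3}$.

To use what is disclosed without repeatedly calling every learner that has ever succeeded, the player keeps scores $G_k$, initially zero. Let
$$\pi_k=\frac{c_kn_k}{\sum_jc_jn_j}.$$
In each round, let $\nu>\max_kG_k$ be the unique solution of $\sum_k\pi_k(\nu-G_k)^{-2}=1$, and set
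$$b_k=\frac1{\nu-G_k},\qquad q_k=\pi_kb_k^2,\qquad r_k=n_k(1+2b_k)+\frac{Lq_k}{\gamma_k^2}. \tag{6}$$
The player draws $k$ with probability proportional to $r_k$ and updates
$$G_k\leftarrow G_k+\frac{\min\{e_k/\gamma_k,\,n_k\}}{r_k}. \tag{7}$$
The distribution $q$ is the player's substitute for $w$. The first term of $r_k$ accounts for the cost of search, and the second for the cost of use.

**Lemma 1.** *Suppose that, for each $k$, either $n_k^3\ge L/\gamma_k^2$, or $e_k\le n_k\gamma_k$ in every round. Then the expected total cost of strategy (6)–(7) is at most*
$$12\,L\max_k\frac{c_k}{\gamma_k^2}+36\sum_kc_kn_k .$$
*If the second alternative holds for all $k$, rule (b) is needed only in conditional expectation given the past.*

### 3.2. ThriftBoost

Figure 1 gives the pseudocode. For Theorem 1 we take $\lambda_k=0$ and
$$\ell(f)=\log\Big(\frac1m\sum_ie^{-y_if(x_i)}\Big),$$
which satisfies (5) by Hoeffding's lemma. Then $g_i=D(i)y_i$, where $D$ is the usual AdaBoost distribution, so line 5 is an ordinary call to a weak learner. The parameters are
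$$\gamma_k=\frac{\sqrt{c_k}}\Lambda,\qquad n_k=\min\Big\{\Big(\frac L{\gamma_k^2}\Big)^{1/3},\frac1{\gamma_k}\Big\},\qquad K=\{k:\gamma_k\le2\}. \tag{8}$$

```
THRIFTBOOST(f, L, (c_k, γ_k, n_k) for k in K)
 1  G ← 0
 2  while the stopping condition is not met do
 3      compute r from G by (6); draw k with probability ∝ r_k
 4      g ← −∇ℓ(f)
 5      h ← W_k(g)
 6      e ← ⟨g, h⟩ − λ_k
 7      if e ≥ γ_k / 2 then
 8          f ← f + e·h
 9          G_k ← G_k + min{e/γ_k, n_k} / r_k
10          (Theorem 2 only) f ← s·f, with s minimizing F(s·f) over [0,1]
11  return f
```

*Figure 1. Pseudocode of ThriftBoost. The initial ensemble is $f=0$, except on restarts. The rates $r$ change only after an accepted step. Their computation and the line search of line 10 involve no weak learner and are not charged.*

For one learner, ThriftBoost is a version of AdaBoost with step size equal to the edge. Like DeepBoost$_\gamma$, it demands a minimum edge, but the demand grows with the square root of the cost. Ranking hypotheses by gain per unit of cost was proposed by Grubb & Bagnell (2012) to reduce prediction time. The ratio of cost to squared edge is central to the minimax theorem of Ben-David & Blais (2020), and a squared weighted sum of square roots of costs is familiar from multilevel Monte Carlo (Giles, 2008).

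The scheduler combines three known ideas. Reweighting the constraints that are found violated goes back to Clarkson (1995). The potential behind (6) is that of the implicitly normalized forecaster of Audibert & Bubeck (2009). Charging large entries to a second potential is the width reduction of Christiano et al. (2011).

The closest quantitative results concern minimizing the maximum of $p$ convex Lipschitz functions on a Euclidean ball to accuracy $\gamma$. Carmon et al. (2021) proved a lower bound of order $p\gamma^{-2/3}+\gamma^{-2}$ on the number of oracle calls. Asi et al. (2021) matched it up to logarithmic factors, and Carmon et al. (2024) extended the underlying acceleration method to the simplex. For exact learners, $\mathrm{edge}_k$ is convex and Lipschitz, so these works anticipate our exponent in the case of exact learners with equal costs.

Those methods rely on convexity and on accurate function values. A black-box learner provides neither, even if it is guaranteed to find half of the best edge. Theorem 1 shows that neither is needed. It also handles unequal costs and has no extraneous logarithmic factors.

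## 4. Lower bounds

We give the booster considerably more power than ThriftBoost uses. An *instance* consists of a finite set $X$ with the uniform distribution, labels $y:X\to\{-1,+1\}$, and families $H_k\subseteq[-1,1]^X$. The booster may be randomized. It receives $m$ labeled examples, and knows the costs and $\Lambda$ but not the families.

At cost $c_k$, the booster may submit any real function $g$ supported on the training points. It then obtains an exact maximizer of $\langle g,h\rangle$ over $H_k$ and sees its values on the training points. At a test point $x$, it predicts by an arbitrary function of its training record, of $x$, and of the values at $x$ of the hypotheses it obtained. It has *budget* $Q$ if its total cost never exceeds $Q$.

**Theorem 4.** *Let $0<\epsilon\le1/14$ and $L_0=\log(1/(5\epsilon))$. Suppose that $N\ge1$ of the costs lie in $[c,2c]$, where $32c\le\Lambda^2$. Set*
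$$\gamma=\frac{\sqrt{2c}}\Lambda,\qquad n=\Big\lfloor\min\Big\{\Big(\frac{L_0}{8\gamma^2}\Big)^{1/3},\frac1{4\gamma}\Big\}\Big\rfloor\ge1 .$$
*For every $m$ and every booster with budget*
$$Q\le\max\Big\{\frac{\Lambda^2L_0}8,\ \frac{cNn}{16}\Big\},$$
*there is an instance with symmetric families such that:*

1. *some ensemble $f^*$ satisfies $1\le yf^*\le1.1$ on $X$ and $\sum_t\alpha_t^*\sqrt{c_{k_t}}\le\Lambda$;*
2. *the test error of the booster exceeds $\epsilon$ with probability greater than $1/2$;*
3. *the complexities $\mathfrak R_m(H_k)$ are bounded by a quantity that tends to $0$ as $m\to\infty$, the other parameters being fixed.*

*If all costs equal $1$ and the booster chooses its sequence of indices independently of the data and of the answers, the same holds for $Q\le p\Lambda^2L_0/32$.*

Item 1 implies (2). The total weight of the output of ThriftBoost is at most $2L/\min_k\gamma_k$, which does not depend on $m$. By item 3 and the standard margin bound (Koltchinskii & Panchenko, 2002), its training guarantee therefore becomes a test guarantee on these instances when $m$ is large. The upper and lower bounds thus concern the same task, and they compare as follows.

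**Equal costs.** Take $c=1$ and $N=p$. The bounds match up to absolute constants for every $p$, every $\Lambda\ge6$ and every $\epsilon\le1/14$. The last statement of Theorem 4 applies to the full scan and to random subsampling of the families. For large $p$, these need the cube of the optimal number of calls per family, or more.

**Hierarchies.** If $c_{k+1}\ge2c_k$ and $\Lambda^2\ge32c_1$, the optimal cost is $\Theta(\Lambda^2\log(1/\epsilon))$.

**Arbitrary costs.** Split the costs that are at most $4\Lambda^2$ into dyadic classes, and apply Theorem 4 to each class with $12\Lambda$ in place of $\Lambda$. Then $U(\Lambda)$ exceeds the best of the resulting lower bounds by at most a constant times the number of classes, which is $O(\log(2\Lambda^2/\min_kc_k))$.

**Smooth objectives.** Theorem 2 is tight in the same sense. Take an instance for test error $1/14$, multiply the labels by $s$, and use the loss $\frac12(f-sy)^2$ with no penalty. Set $s^2=84\epsilon$, where $\epsilon$ is the accuracy in Theorem 2. Then $sf^*$ has loss below $\epsilon$, and $B=84\Lambda^2$. A predictor with classification error above $1/14$ has test loss above $s^2/28=3\epsilon$. Reaching test loss $3\epsilon$ therefore costs $\Omega(B+B^{1/3}Nc^{2/3})$.

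## 5. Conclusion

The weighted average that governs the generalization of a deep ensemble also governs the cost of training it, once complexities are replaced by square roots of costs. Not knowing the weights adds a search term that grows only like the cube root of that cost. One scheduling rule attains both terms, for black-box weak learners and for regularized gradient boosting.

The bounds are tight up to constants for equal costs and for geometric hierarchies. For costs spread irregularly over many scales, a logarithmic gap remains. We have not proved a lower bound for the per-example model of Theorem 3, and we have not evaluated the algorithm empirically.

## A. Proof of Lemma 1

Define
$$\Phi(G)=\min_{\nu>\max_kG_k}\Big\{\nu+\sum_k\frac{\pi_k}{\nu-G_k}\Big\},\qquad\Psi(G)=\Phi(G)-\langle w,G\rangle .$$
The minimum is attained at the value of $\nu$ used in (6), and $\Psi(0)=2$. Since $G\ge0$ and $\sum_kw_k\le1$, we have $\Phi(G)\ge\max_kG_k\ge\langle w,G\rangle$. Thus $\Psi\ge0$ throughout the game.

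Fix a round, and condition on the past and on $e$. Write
$$R=\sum_kr_k,\qquad u_k=e_k/\gamma_k,\qquad v_k=\min\{u_k,n_k\}.$$
If $k$ is drawn, $G_k$ increases by $\eta=v_k/r_k$, and $\eta\le1/(2b_k)$ by (6). The old value of $\nu$ therefore remains admissible, and $\Phi$ increases by at most
$$\frac{\pi_k}{\nu-G_k-\eta}-\frac{\pi_k}{\nu-G_k}=\frac{q_k\eta}{1-b_k\eta}\le2q_k\eta .$$
Index $k$ has probability $r_k/R$. Hence the new value $\Psi'$ of the potential satisfies
$$\mathbb E[\Psi'-\Psi]\le\frac{2\langle q,v\rangle-\langle w,v\rangle}R . \tag{9}$$

Let $\hat e$ be the observed entry. By (6),
$$\mathbb E\Big[\frac{\hat e^2}L\Big]=\frac1R\sum_k\frac{r_ke_k^2}L\ge\frac{P_1+P_2}R,\qquad P_1=\sum_kq_ku_k^2,\quad P_2=\sum_k\frac{n_ke_k^2}L . \tag{10}$$

We bound the two inner products in (9). By (a), $v_k\le u_k\le2u_k^2$, so
$$2\langle q,v\rangle\le4P_1. \tag{11}$$
Next, we claim that
$$\langle w,v\rangle\ge\tfrac12-\tfrac12P_2. \tag{12}$$
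If $u_k\le n_k$ for all $k$, then $v=u$, and (12) follows from (b). Otherwise $e_k>n_k\gamma_k$ for some $k$. For that index, the hypothesis gives $n_k^3\ge L/\gamma_k^2$. Hence $P_2\ge n_k^3\gamma_k^2/L\ge1$, and (12) holds because its right-hand side is nonpositive.

Combining (9)–(12) and averaging over $e$ gives
$$\mathbb E\Big[\Psi'-\Psi-\frac{4\hat e^2}L\ \Big|\ \text{past}\Big]\le-\frac1{2R}. \tag{13}$$
If $e_k\le n_k\gamma_k$ always holds for all $k$, then $v=u$, and (9)–(11) give the bound $-\langle w,u\rangle/R$ before averaging over $e$. Since $R$ is determined by the past, (13) then requires (b) only in conditional expectation.

Now sum (13) over those of the first $T$ rounds that are played. All the terms are bounded. Using $\Psi\ge0$, $\Psi(0)=2$ and (c), we obtain $\frac12\mathbb E\sum_t1/R_t\le2+4$. Letting $T\to\infty$ gives
$$\mathbb E\sum_t\frac1{R_t}\le12 .$$

The conditional expected cost of a round is $\sum_kc_kr_k/R$. Let $C=\sum_kc_kn_k$. By the Cauchy–Schwarz inequality, $\sum_k\pi_kb_k\le(\sum_k\pi_kb_k^2)^{1/2}=1$. Therefore
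$$\sum_kc_kr_k=C\Big(1+2\sum_k\pi_kb_k\Big)+L\sum_kq_k\frac{c_k}{\gamma_k^2}\le3C+L\max_k\frac{c_k}{\gamma_k^2}.$$
Multiplying the last two bounds proves the lemma. In particular, the game ends almost surely. $\square$

## B. Proofs of the upper bounds

We use one consequence of (5) throughout. If $h\in H_k$ and $0\le e\le\langle-\nabla\ell(f),h\rangle-\lambda_k$, then
$$F(f+eh)\le F(f)-e^2/2. \tag{14}$$

### B.1. Theorem 1 and Corollary 1

We first allow any positive thresholds with $\sum_ka_k\gamma_k\le1$, and define $n_k$ and $K$ from them as in (8). Run ThriftBoost from $f=0$ until $\ell(f)\le\log\epsilon$.

In each round, let $e_k=\mathrm{edge}_k(D)$ if this is at least $\gamma_k/2$, and $e_k=0$ otherwise. Edges are at most $1$, so $e_k=0$ outside $K$. Rule (a) holds by definition. Rule (b) holds with $w_k=a_k\gamma_k$, because
$$\sum_{k\in K}\frac{w_ke_k}{\gamma_k}=\sum_ka_ke_k\ge\sum_ka_k\Big(\mathrm{edge}_k(D)-\frac{\gamma_k}2\Big)\ge\frac12 .$$
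By (14) and $\ell(0)=0$, the squares of all steps but the last sum to less than $2\log(1/\epsilon)$. The last step is at most $1$, so (c) holds. Finally, either $n_k^3=L/\gamma_k^2$ or $n_k\gamma_k=1\ge e_k$. Lemma 1 therefore applies. With $\gamma_k=\sqrt{c_k}/\Lambda$, its bound equals $U(\Lambda)$.

Suppose that $\Lambda$ is unknown. Condition (2) forces $\sum_ka_k\ge1$, so $\Lambda\ge\min_k\sqrt{c_k}$. Try the guesses $\Lambda_j=2^j\min_k\sqrt{c_k}$ for $j=0,1,\dots$. For each guess make $\lceil\log_2(2/\delta)\rceil$ independent runs, and stop a run before its cost exceeds $2U(\Lambda_j)$. The first guess with $\Lambda_j\ge\Lambda$ is at most $2\Lambda$, and by Markov's inequality each of its runs succeeds with probability at least $1/2$. Since $U(\Lambda_{j-1})\le2^{-2/3}U(\Lambda_j)$, the total cost up to and including that guess is $O(U(2\Lambda)\log(2/\delta))$. This proves Theorem 1.

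For the corollary, take $\epsilon=m^{-2}$ and
$$\gamma_k=\tfrac12\max\big\{\sqrt{c_k}/\Lambda,\ \mathfrak R_m(H_k)/\Gamma\big\}.$$
Then $\sum_ka_k\gamma_k\le1$. Since $\gamma_k\ge\sqrt{c_k}/(2\Lambda)$, the bound of Lemma 1 is at most $U(2\Lambda)$.

At termination, $\sum_ie^{-y_if(x_i)}\le1/m$, so $y_if(x_i)>\log m$ for every $i$. Each coefficient of $f$ satisfies $\alpha_t\ge\gamma_{k_t}/2\ge\mathfrak R_m(H_{k_t})/(4\Gamma)$. Hence
$$\sum_t\alpha_t\mathfrak R_m(H_{k_t})\le4\Gamma\sum_t\alpha_t^2\le4\Gamma L\le20\,\Gamma\log m .$$
Divide $f$ by $\sum_t\alpha_t$, and set $\rho'=\log m/\sum_t\alpha_t$. $\square$

### B.2. Theorem 2

Let $A_k$ be the total weight that $f^*$ gives to $H_k$. For the current ensemble $f$, let $g=-\nabla\ell(f)$ and
$$E_k=\Big(\max_{h\in H_k}\langle g,h\rangle-\lambda_k\Big)_+ .$$
Line 10 ensures that the derivative of $s\mapsto F(sf)$ at $s=1$ is nonpositive, that is,
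$$-\langle g,f\rangle+\sum_t\lambda_{k_t}\alpha_t\le0.$$
This also holds for $f=0$. By the convexity of $\ell$,
$$F(f)-F(f^*)\le\langle g,f^*-f\rangle+\sum_t\lambda_{k_t}\alpha_t-\sum_k\lambda_kA_k\le\sum_kA_kE_k . \tag{15}$$

**One run.** For $\Delta\ge\epsilon$, let $B_\Delta=6\Lambda^2/\Delta$ and use the parameters
$$L=6\Delta,\qquad\gamma_k=\frac{\Delta\sqrt{c_k}}\Lambda,\qquad n_k=\Big(\frac{B_\Delta}{c_k}\Big)^{1/3},\qquad K=\{k:c_k\le4B_\Delta\}.$$
Note that $L/\gamma_k^2=B_\Delta/c_k=n_k^3$. A run starts from the current ensemble and stops before its cost exceeds $2U_\Delta$, where
$$U_\Delta=12B_\Delta+36B_\Delta^{1/3}\sum_{k\in K}c_k^{2/3}.$$
The run is skipped if $K$ is empty. The objective never increases during a run.

We claim that if $F(f)-F(f^*)\le2\Delta$ at the start, then $F(f)-F(f^*)\le\Delta$ at the end with probability at least $1/2$.

Under this assumption, $F(f)-\inf F\le3\Delta$ throughout the run. By (14), the squares of the steps sum to at most $L$, which is rule (c). For the same reason $E_k^2\le L$ for every $k$, so $E_k<\gamma_k/2$ outside $K$.

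Let $e_k=E_k$ if $E_k\ge\gamma_k/2$, and $e_k=0$ otherwise. Let $w_k=A_k\sqrt{c_k}/\Lambda$, so that $\sum_kw_k\le1$. As long as $F(f)-F(f^*)>\Delta$, inequality (15) gives
$$\sum_{k\in K}\frac{w_ke_k}{\gamma_k}\ge\frac1\Delta\sum_kA_kE_k-\frac12\ge\frac12 ,$$
which is rule (b). In particular, $K$ can be empty only if the goal has already been reached. By Lemma 1, the expected cost of reaching the goal in an uninterrupted run is at most $U_\Delta$. Markov's inequality proves the claim.

**Restarts.** Choose $I\ge0$ with $2^{I+1}\epsilon\ge F(0)-\inf F$. For $i=I,I-1,\dots,0$, make $i+\lceil\log_2(2/\delta)\rceil$ consecutive runs with $\Delta=2^i\epsilon$. The probability that some stage is the first to miss its goal is at most $\sum_i2^{-i}\delta/2\le\delta$. If none does, the final ensemble satisfies $F(f)\le F(f^*)+\epsilon\le\inf F+2\epsilon$. Since $U_{2^i\epsilon}\le2^{-i/3}U_\epsilon$, the total cost is $O(U_\epsilon\log(2/\delta))$, whatever the value of $I$. $\square$

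### B.3. Theorem 3

We use the following form of uniform convergence, which follows from Talagrand (1994). For a $\pm1$-valued class of VC-dimension at most $d$, a sample of size $O((d+\log(1/\delta))/\theta^2)$ estimates all edges to within $\theta$ with probability at least $1-\delta$.

Let $E_k$ be the best edge in $H_k$ under the current distribution $D$, and let $A_k$ be the weight of $H_k$ in the convex ensemble. Then $\sum_kA_k=1$ and $\sum_kA_kE_k\ge\gamma$.

For each $j\ge0$ with $\theta_j:=2^{j-1}\gamma\le1$, define a learner $(k,j)$ as follows.

1. Draw $s_j=O((d+j)/\theta_j^2)$ examples from $D$, enough to estimate all edges in $H_k$ to within $\theta_j/4$ with probability at least $1-4^{-j-1}$.
2. Find the best $h\in H_k$ on these examples. If its empirical edge is at least $3\theta_j/4$, evaluate it on $S$.
3. If it was evaluated and its true edge is at least $\theta_j/2$, report $e_{k,j}=\theta_j/2$. Otherwise report $e_{k,j}=0$.

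Run ThriftBoost on these learners with the same $\ell$, $L$ and stopping rule as in Theorem 1, using the reported value as $e$ in line 6. Rule (c) follows from (14) as before. Set
$$\gamma_{k,j}=\frac\gamma{8(j+1)^2},\qquad w_{k,j}=\frac{A_k}{2(j+1)^2},\qquad n_{k,j}=2^{j+1}(j+1)^2 .$$
Then (a) holds, $\sum_{k,j}w_{k,j}\le1$, and $e_{k,j}\le n_{k,j}\gamma_{k,j}$ always.

If $E_k\ge\theta_j$ and the estimates are accurate, learner $(k,j)$ reports $\theta_j/2$. Thus $\mathbb E[e_{k,j}]\ge\frac14\theta_j1_{E_k\ge\theta_j}$. Moreover, $\sum_j\theta_j1_{E_k\ge\theta_j}\ge E_k-\gamma/2$. Hence
$$\sum_{k,j}\frac{w_{k,j}\,\mathbb E[e_{k,j}]}{\gamma_{k,j}}=\frac4\gamma\sum_{k,j}A_k\,\mathbb E[e_{k,j}]\ge\frac1\gamma\sum_kA_k\Big(E_k-\frac\gamma2\Big)\ge\frac12 .$$
So (b) holds in conditional expectation, and the last statement of Lemma 1 applies.

An evaluation on $S$ that does not lead to a step requires inaccurate estimates. Apart from evaluations that lead to a step, the expected cost of a call to $(k,j)$ is therefore at most
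$$c_{k,j}:=s_j+4^{-j-1}m=O\big((m+d/\gamma^2)(j+1)4^{-j}\big).$$
With these costs,
$$\max_{k,j}\frac{c_{k,j}}{\gamma_{k,j}^2}=O\Big(\frac{m+d/\gamma^2}{\gamma^2}\Big),\qquad\sum_{k,j}c_{k,j}n_{k,j}=O\big(p\,(m+d/\gamma^2)\big),$$
and Lemma 1 gives the stated bound. Each step is at least $\gamma/4$, so there are at most $16L/\gamma^2$ steps. Their evaluations add $O(mL/\gamma^2)$. $\square$

## C. Proof of Theorem 4

We construct random instances. The first construction adapts the argument of Freund (1995). The second hides the successive links of a chain in randomly chosen families, an idea from lower bounds in convex optimization (Woodworth & Srebro, 2016; Carmon et al., 2021). Here the chain must also keep the labels hidden from an arbitrary aggregation rule.

### C.1. Two lemmas

**Lemma 2.** *Let $y$ be a uniform sign. Let $\xi_1,\dots,\xi_J$ be signs, independent of each other and of $y$, with means $\mu_j\in[0,1/2]$ such that $\sum_j\mu_j^2\le L_0/2$. Every prediction of $y$ from $(y\xi_1,\dots,y\xi_J)$ errs with probability at least $5\epsilon/4$.*

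*Proof.* Let $P_\pm$ be the laws of the observations given $y=\pm1$. The error is at least $\frac12\sum\min(P_+,P_-)$. By the Cauchy–Schwarz inequality and $\sum\max(P_+,P_-)\le2$,
$$2\sum\min(P_+,P_-)\ge\Big(\sum\sqrt{P_+P_-}\Big)^2=\prod_j(1-\mu_j^2)\ge e^{-2\sum_j\mu_j^2}\ge5\epsilon. \qquad\square$$

The next lemma is the easy direction of an estimate of Montgomery-Smith (1990). For $\tau>0$, let
$$Z_\tau=\Big\{z\in[-1,1]^X:\sum_xz(x)^2\le\tau^2\Big\}.$$

**Lemma 3.** *Fix $g\in\mathbb R^X$, and let $h$ have independent mean-zero coordinates in $[-1,1]$. Then*
$$\Pr\Big[\,|\langle g,h\rangle|>\max_{z\in Z_\tau}\langle g,z\rangle\Big]\le2e^{-\tau^2/2}.$$

*Proof.* The set $Z_\tau$ is the intersection of a cube and a ball. By duality, the maximum equals $\|g'\|_1+\tau\|g''\|_2$ for some decomposition $g=g'+g''$. We always have $|\langle g',h\rangle|\le\|g'\|_1$. By Hoeffding's inequality, $|\langle g'',h\rangle|>\tau\|g''\|_2$ has probability at most $2e^{-\tau^2/2}$. $\square$

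In both constructions, $|X|=10m+\lceil C_0/\epsilon\rceil$ for a large absolute constant $C_0$. The labels are independent uniform signs. Each random function $\xi$ below takes independent $\pm1$ values at the points of $X$, independently of everything else.

The answers to the calls will depend on the labels and on these functions only through their values at the training points. Conditionally on the whole training phase, the remaining points therefore carry independent, fresh variables. Suppose that Lemma 2 applies at each of them. Their errors are then independent, and their expected number is at least $0.9|X|\cdot5\epsilon/4=1.125\,\epsilon|X|$. For $C_0$ large enough, Chebyshev's inequality gives
$$\Pr[\text{test error}>\epsilon\mid\text{training phase}]\ge0.99. \tag{16}$$

It suffices to show that, with probability greater than $1/2$ over the instance and the run, item 1 holds and the test error exceeds $\epsilon$. A fixed instance is then obtained by averaging.

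### C.2. The cost of use

Assume $Q\le\Lambda^2L_0/8$. Call $k$ *active* if $16c_k\le\Lambda^2$. At least one index is active, since $32c\le\Lambda^2$. For each active $k$, let
$$\mu_k=\frac{2\sqrt{c_k}}\Lambda\le\frac12,\qquad H_k=\{\pm y\xi_{k,1},\dots,\pm y\xi_{k,M}\},$$
where each $\xi_{k,i}$ has mean $\mu_k$. The other families are $\{0\}$. Ties are broken by a fixed order on indices and signs.

By Hoeffding's inequality and a union bound, we can choose $M=O(\log(2p|X|)/\min_k\mu_k^2)$ so that, with probability at least $0.99$,
$$0.96\,\mu_k\le\frac1M\sum_i\xi_{k,i}(x)\le1.04\,\mu_k\quad\text{for all $x$ and all active $k$}.$$
On this event, item 1 holds with $f^*=(0.96\,\mu_kM)^{-1}\sum_iy\xi_{k,i}$ for any active $k$. Item 3 holds because $\mathfrak R_m(H_k)\le\sqrt{2\log(2M)/m}$ and $M$ grows only logarithmically with $m$.

A call to an active family $k$ reveals one function $y\xi_{k,i}$, and $\mu_k^2=4c_k/\Lambda^2$. The squared means of all the revealed functions thus sum to at most $4Q/\Lambda^2\le L_0/2$. Lemma 2 and (16) apply, and the required event has probability at least $0.98$.

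For the last statement of the theorem, make only one uniformly random family active. The sequence of indices is independent of this choice, so the active family is called at most $Q/p$ times in expectation. If $Q\le p\Lambda^2L_0/32$, then with probability at least $3/4$ it is called at most $\Lambda^2L_0/8$ times. The same argument now gives probability at least $0.73$.

### C.3. The cost of search

Assume $Q\le cNn/16$, and let $K$ be the set of the $N$ indices with costs in $[c,2c]$. The booster makes at most $Nn/16$ calls to families in $K$. Put $\mu=2n\gamma$. The definition of $n$ gives
$$\mu\le\tfrac12,\qquad n\mu^2\le L_0/2. \tag{17}$$

**The instance.** Let $\xi_1,\dots,\xi_{n-1}$ have mean $\mu$, and define
$$V_0=0,\qquad V_j=y\xi_j\quad(1\le j<n),\qquad V_n=\mu y,\qquad h_j=\frac{V_j-V_{j-1}}2 .$$
Draw $k_1,\dots,k_n$ independently and uniformly from $K$. With $\tau^2=2\log(200n^2N)$, set
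$$H_k=Z_\tau\cup\{\pm h_j:k_j=k\}\qquad(k\in K).$$
The other families are $\{0\}$. Ties are broken in favor of $Z_\tau$, then of the smaller $j$, then of the positive sign. Within $Z_\tau$, a fixed rule selects a maximizer that vanishes outside the support of $g$.

The sum of the $h_j$ telescopes, so $f^*=(2/\mu)\sum_jh_j$ equals $y$. Also,
$$\frac2\mu\sum_j\sqrt{c_{k_j}}\le\frac{2n\sqrt{2c}}\mu=\Lambda.$$
This proves item 1. Item 3 follows from $\mathfrak R_m(H_k)\le(\tau+\sqrt{2\log(2n)})/\sqrt m$.

**The links are found in order.** Consider an idealized oracle with a counter $j$, initially $0$. On a call $(k,g)$ with $k\in K$, it first increments $j$ if $j<n$ and $k=k_{j+1}$. It then returns the best element of
$$Z_\tau\cup\{\pm h_i:i\le j,\ k_i=k\},$$
with the same tie-breaking. Calls outside $K$ return $0$.

Run the booster against this oracle, and consider a call $(k,g)$ made when the counter equals $j$. The history so far does not involve $\xi_i$ for any $i>j$. Conditionally on that history and on the labels, each $h_i$ with $i\ge j+2$ therefore has independent coordinates in $[-1,1]$. They have mean zero, because $V_i$ and $V_{i-1}$ both have conditional mean $\mu y$.

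By Lemma 3, either of $\pm h_i$ beats the best element of $Z_\tau$ with total probability at most $2e^{-\tau^2/2}$. If this happens for no $i\ge j+2$, the true and idealized answers agree: the only remaining link is $h_{j+1}$, and the idealized oracle includes it whenever $k=k_{j+1}$. A union bound over calls and links shows that the two runs coincide with probability at least
$$1-2n^2Ne^{-\tau^2/2}=0.99 .$$

**Each link requires a search.** In the idealized run, when the counter reaches $j-1$, the index $k_j$ is uniform on $K$ and independent of the history. Until that index is called, the answers do not depend on it. The probability that the counter advances to $j$ within the next $N/8$ calls to $K$ is therefore at most $1/8$.

Call stage $j$ *short* if this happens. The expected number of short stages is at most $n/8$. To reach $n$ within $Nn/16$ calls, at least $n/2$ stages must be short. By Markov's inequality, this has probability at most $1/4$.

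**An incomplete chain does not determine the labels.** With probability at least $0.74$, the two runs coincide and the counter stays below $n$. The returned elements of $Z_\tau$ vanish outside the training set. Every other returned hypothesis is either zero or a linear combination of $V_1,\dots,V_{n-1}$. The prediction at a new point $x$ thus depends on the fresh variables only through $y(x)\xi_1(x),\dots,y(x)\xi_{n-1}(x)$. By (17), Lemma 2 applies. By (16), the test error exceeds $\epsilon$ with probability at least $0.73$, which concludes the proof. $\square$
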